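\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FIRST}{\textnormal{\textsc{First}}}
\newcommand{\INDEX}{\textnormal{\textsc{Index}}}
\newcommand{\MAJORITY}{\textnormal{\textsc{Majority}}}
\newcommand{\PARITY}{\textnormal{\textsc{Parity}}}
\newcommand{\Apos}{\mathcal A_{\mathrm{pos}}}
\newcommand{\Agen}{\mathcal A_{\mathrm{gen}}}
\newcommand{\Anorm}{\mathcal A_{\mathrm{norm}}}
\newcommand{\Vol}{V_B}
\newcommand{\R}{\mathbb R}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\logit}{\operatorname{logit}}

\title{Threshold Counting and\\ Exact-Solution Volume in Transformers}
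\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{normalized exact-solution volume (NESV)} of a task is the probability that a transformer with uniformly random bounded parameters is correct on all inputs of length $n$. For single-layer transformers with $\log n$-scaled attention, Zhu and Chiang determined its order on four tasks: \FIRST{} ($\Theta(1)$), \INDEX{} ($\Theta(n^{-3})$), \MAJORITY{} ($\Theta(1/(n\log n))$), and \PARITY{} ($0$). We give a simpler, self-contained proof of their theorem. We fix the classifier first and view it as a function of one variable with at most $h+1$ decision thresholds, where $h$ is its width. Counting thresholds then drives all three nontrivial upper bounds. For \INDEX, it shows that at most $h$ other positions can receive as much attention as the indexed one. The proof needs no margins, Lipschitz estimates, bootstrapping, or explicit integrals, and it also covers width $h=1$.
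\end{abstract}

\section{Introduction}

Expressivity results tell us that some choice of parameters makes a transformer solve a task. A more quantitative question, studied by \citet{kover2026geometry}, is how much of the parameter space does so. \citet{zhu2026volume} answered it, up to constant factors, for single-layer transformers on four tasks. They also found experimentally that tasks whose solution volume decays faster with the input length tend to generalize worse to longer inputs.

Their proof, the only one we know of, uses a different upper-bound argument for each task. For \INDEX, it separates solutions by their margin, converts a large margin into a lower bound on an attention weight, and bounds two coefficients of the attention score in two rounds. It then estimates a probability by integrating over angles and a radius in $\R^4$. For \MAJORITY, it bounds the range of an output bias and integrates the gap between two attention outputs. For \PARITY, it just counts the affine pieces of the classifier.

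In this paper, we show that the last of these ideas also handles the other two tasks. In both models, the classifier sees a single number, the total attention on the $\texttt{1}$'s, and it has at most $h+1$ thresholds in that number. \PARITY{} needs $n$ thresholds. \MAJORITY{} needs one of them to fall in a short interval. \INDEX{} needs a further threshold for every position that receives as much attention as the indexed position. This last observation is the main new step, since it turns correctness directly into inequalities between attention scores.

See Table~\ref{tab:summary} for a comparison of the two proofs. Ours rests on one lemma about the classifier and one about inner products of random vectors, both proved from scratch. The same two lemmas give all the lower bounds.

\begin{table}[t]
\caption{The steps of the original proof and their replacements.}
\label{tab:summary}
\medskip
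\centering
\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & \citet{zhu2026volume} & This paper\\
\midrule
\INDEX, necessary condition & Margin split, Lipschitz bound, softmax inversion, two rounds of finite differences & Count thresholds; subtract two inequalities\\[2pt]
\INDEX, probability & Angular integrals and a radial integral with two cases & Solve for one coordinate per constraint\\[2pt]
\MAJORITY & Four lemmas for the gap integral, bias range, and density bounds & Each threshold defines one interval of length $\Theta(1/(n\log n))$\\[2pt]
\FIRST, \INDEX, lower bounds & Two constructions; inverse function theorem & One box; a linear change of variables\\[2pt]
\PARITY & Count affine pieces & The same\\
\bottomrule
\end{tabularx}
\end{table}

\section{Setup}
\label{sec:setup}

The tasks, models, and volume are those of \citet{zhu2026volume}.

\subsection{Tasks and exact-solution volume}

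Let $n\ge2$, $[n]=\{1,\ldots,n\}$, and $w\in\{0,1\}^n$, and let $t=\sum_jw_j$. The correct label is $w_1$ for \FIRST, and $w_k$ for \INDEX, where the index $k\in[n]$ is part of the input. For \MAJORITY, $n$ is odd and the label is $1$ exactly when $t>n/2$. For \PARITY, the label is $t\bmod2$.

\begin{definition}[Normalized exact-solution volume, NESV]
Draw the scalar parameters of a model $\mathcal A$ independently and uniformly from $[-B,B]$. Then $\Vol^{T,\mathcal A}(n)$ is the probability that, on every length-$n$ input of task $T$, the logit of the correct label strictly exceeds the other logit.
\end{definition}

Logarithms are natural, $|I|$ is the length of an interval $I$, and $\lambda_4$ is Lebesgue measure on $\R^4$. Constants, including implicit ones, depend only on $B$ and the hidden width $h$.

\subsection{Transformer models}

Each model assigns an attention score $g_j$ to position $j\in[n]$ and computes
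\begin{equation}
\alpha_j=\frac{n^{g_j}}{\sum_{i=1}^n n^{g_i}},
\qquad
A=\sum_{j=1}^n\alpha_j(C_Ve_{w_j}+b_V),
\qquad
\begin{bmatrix}y_0\\y_1\end{bmatrix}=W_2\relu(W_1A+b_1)+b_2.
\label{eq:model}
\end{equation}
Here $e_0,e_1$ are the standard basis of $\R^2$, and the parameters are $C_V\in\R^{2\times2}$, $W_1\in\R^{h\times2}$, $W_2\in\R^{2\times h}$, $b_1\in\R^h$, and $b_V,b_2\in\R^2$. We call these parameters the \emph{readout}. The remaining ones, the \emph{attention parameters}, determine the scores.

In the \textbf{general} model $\Agen(h)$, the query is computed from the zero vector, so its weight matrix has no effect, and
\begin{equation}
g_j=b_Q^\top(W_Ke_{w_j}+b_K),
\qquad b_Q,b_K\in\R^2,\quad W_K\in\R^{2\times2}.
\label{eq:gen-score}
\end{equation}
In the \textbf{positional} model $\Apos(h)$,
\begin{equation}
g_j=(ak+b)^\top(rj+sj^2+c_K),
\qquad a,b,r,s,c_K\in\R^2,
\label{eq:pos-score}
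\end{equation}
with $k=1$ for \FIRST. These scores do not depend on $w$.

Define the \emph{mass} of an input to be $p=\sum_j\alpha_jw_j\in[0,1]$. Since $A=C_V\bigl((1-p)e_0+pe_1\bigr)+b_V$, we have
\begin{equation}
y_1-y_0=f(p)
\label{eq:f}
\end{equation}
for a continuous function $f\colon[0,1]\to\R$ determined by the readout alone. The mass is determined by the input and the attention parameters, which are independent of the readout.

\section{NESV bounds}

\subsection{Main result}

The following is Theorem~1 of \citet{zhu2026volume}, who state it for $h\ge2$.

\begin{theorem}[NESV bounds]
\label{thm:main}
For every fixed $B>0$ and $h\ge1$, as $n\to\infty$,
\begin{align}
\Vol^{\FIRST,\Apos(h)}(n)&=\Theta_{B,h}(1),\\
\Vol^{\INDEX,\Apos(h)}(n)&=\Theta_{B,h}(n^{-3}),\\
\Vol^{\MAJORITY,\Agen(h)}(n)&=\Theta_{B,h}\bigl((n\log n)^{-1}\bigr)&&\text{$n$ odd},\\
\Vol^{\PARITY,\Agen(h)}(n)&=0&&n>h+1.
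\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
Fix the readout. The function $f$ has at most $h+1$ affine pieces, so it changes sign at no more than $h+1$ thresholds. With positive probability it is increasing and vanishes in $(1/3,2/3)$; we use these readouts for every lower bound.

For \FIRST{} and \INDEX, a set of attention parameters of probability $\Omega(N^{-3})$ puts weight at least $2/3$ on position $k$ for each index $k\le N$. The two lower bounds are the cases $N=1$ and $N=n$. We explain the upper bound for \INDEX{} in Section~\ref{sec:rank}.

For \MAJORITY, a threshold must separate the masses of the two middle counts. For a given threshold, this happens exactly when the score difference between a $\texttt{1}$ and a $\texttt{0}$ lies in a certain interval of length $\Theta(1/(n\log n))$.

For \PARITY, each of the $n$ pairs of consecutive counts needs its own threshold.

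Appendix~\ref{app:main} contains the complete proof.
\end{proof}

\section{The \INDEX{} task}

\subsection{The rank of the indexed position}
\label{sec:rank}

Start with the all-zero word and switch on, one at a time, the positions that receive at least as much attention as position $k$. At each stage, switching on position $k$ as well would change the label, so some threshold lies less than $\alpha_k$ above the current mass. Each step raises the mass by at least $\alpha_k$ and therefore passes that threshold. There can be at most $h$ steps before the thresholds run out.

The score is a quadratic in the position, so this keeps its vertex within a bounded distance of $k$, for all $k$ away from the ends of the word. Two indices suffice to turn this into the constraints
\[
|a^\top s|=O(n^{-2}),\qquad |2b^\top s+a^\top r|=O(n^{-1})
\]
identified by \citet{zhu2026volume}. Here they hold for every exact solution, however small its margin.

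\subsection{The normalized model}

\citet{zhu2026volume} also introduce a model $\Anorm(h)$, which differs from $\Apos(h)$ only in its score:
\begin{equation}
g_j=(ak+b)^\top(rj+c_K)+\bigl(b+F(ak)\bigr)^\top sj^2,
\qquad F(v)=\frac{v}{\sqrt{1+\|v\|_2^2}}.
\label{eq:norm-score}
\end{equation}
Their result for this model follows from the same lemmas. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[NESV of \INDEX{} under $\Anorm(h)$]
\label{thm:norm}
For every fixed $B>0$ and $h\ge1$, $\Vol^{\INDEX,\Anorm(h)}(n)=\Theta_{B,h}(n^{-1})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\section{Related Work}

The closest work is that of \citet{zhu2026volume}, to whom both theorems are due. From their proof we keep the reduction of the counting tasks to one variable, the argument for \PARITY, the coefficients in \eqref{eq:coeff} and \eqref{eq:norm-hat}, and the idea of confining those coefficients to a box and summing the attention outside position $k$. They also prove versions of parts (b) and (c) of Lemma~\ref{lem:products}. Our contributions are the rank bound (Lemma~\ref{lem:rank}), the treatment of \MAJORITY{} with a fixed readout, and the short proof of Lemma~\ref{lem:products}.

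Counting affine pieces is a standard way to bound what a ReLU network can do \citep{telgarsky2015representation,arora2018understanding}. In particular, Lemma~\ref{lem:thresholds}(a) is the one-hidden-layer case of Telgarsky's count of threshold crossings. \citet{kozachinskiy2026parity} and \citet{hsu2026parity} prove \PARITY{} lower bounds for more general one-layer transformers.

The positional model follows the index-lookup construction of \citet{bhattamishra2024separations}, and the $\log n$ scaling goes back to \citet{chiang2022overcoming}. \citet{kozachinskiy2026indexing} and \citet{dooley2026vc} study which versions of indexing one layer can express, whereas we measure the set of parameters that express it.

\section{Discussion and Limitations}

\paragraph{Size of the readout}
The upper bounds hold conditionally on any readout, whatever the magnitude of its weights. For \INDEX, the proof gives more. If $n\ge3h+6$, the probability that the attention parameters admit \emph{any} correct readout is at most $48(h+3)^2/\lfloor n/3\rfloor^3$. This holds for every $B$, and with any positive attention scale in place of $\log n$.

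\paragraph{Depth and positional values}
A deeper ReLU classifier would only replace $h+1$ in the upper bounds by its number of affine pieces. However, the argument needs the attention output to lie on a fixed line segment. It therefore does not cover multiple heads or attention layers, or the sinusoidal model in the appendix of \citet{zhu2026volume}, whose values depend on position.

\section{Conclusion}

The four volume bounds have a common source: a fixed-width classifier has boundedly many thresholds, and attention must place the inputs on the correct sides of them. Once the readout is fixed, each rate of decay comes from the lengths of one or two intervals.

\section*{Reproducibility Statement}
Section~\ref{sec:setup} and equation \eqref{eq:norm-score} give all the definitions. The proofs in the appendices use no result from the cited papers. There are no experiments.

\section*{AI Use Statement}
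The proofs and text of this paper were produced by an AI system. They have not been checked by a proof assistant.

\begin{thebibliography}{10}

\bibitem[Arora et~al.(2018)]{arora2018understanding}
Raman Arora, Amitabh Basu, Poorya Mianjy, and Anirbit Mukherjee.
Understanding deep neural networks with rectified linear units.
In \emph{Proc.\ ICLR}, 2018.

\bibitem[Bhattamishra et~al.(2024)]{bhattamishra2024separations}
Satwik Bhattamishra, Michael Hahn, Phil Blunsom, and Varun Kanade.
Separations in the representational capabilities of transformers and recurrent architectures.
arXiv:2406.09347, 2024.

\bibitem[Chiang and Cholak(2022)]{chiang2022overcoming}
David Chiang and Peter Cholak.
Overcoming a theoretical limitation of self-attention.
In \emph{Proc.\ ACL}, 2022.

\bibitem[Dooley et~al.(2026)]{dooley2026vc}
Gavin Dooley, Andy Yang, Yijia Jessica Zhu, David Chiang, Peter Cholak, and Anand Pillay.
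VC dimension and expressivity of real-valued transformers.
arXiv:2609.31999, 2026.

\bibitem[Hsu(2026)]{hsu2026parity}
Daniel Hsu.
Lower bounds for one-layer transformers that compute parity.
arXiv:2605.12171, 2026.

\bibitem[K\"ov\'er et~al.(2026)]{kover2026geometry}
Blanka K\"ov\'er, Alexandra Butoi, Anej Svete, Michael Hahn, and Ryan Cotterell.
Understanding the parameter space geometry of transformers encoding Boolean functions.
In \emph{Proc.\ ICML}, 2026. arXiv:2606.08768.

\bibitem[Kozachinskiy et~al.(2026a)]{kozachinskiy2026indexing}
Alexander Kozachinskiy, Vicente Opazo, and Felipe Urrutia.
Indexing: the beginning and the end.
arXiv:2607.22361, 2026a.

\bibitem[Kozachinskiy et~al.(2026b)]{kozachinskiy2026parity}
Alexander Kozachinskiy, Tomasz Steifer, and Przemys{\l}aw Wa{\l}\k{e}ga.
Parity, sensitivity, and transformers.
arXiv:2602.05896, 2026b.

\bibitem[Telgarsky(2015)]{telgarsky2015representation}
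Matus Telgarsky.
Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem[Zhu and Chiang(2026)]{zhu2026volume}
Yijia Jessica Zhu and David Chiang.
Exact-solution volume and length generalization in transformers.
arXiv:2610.07676, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the NESV Bounds}
\label{app:main}

We prove two lemmas, one about the readout and one about the attention parameters, and then derive the four bounds of Theorem~\ref{thm:main}.

\subsection{Thresholds and inner products}

\begin{lemma}[Thresholds]
\label{lem:thresholds}
Let $f$ be as in \eqref{eq:f}.
\begin{enumerate}
\item[(a)] Every readout has a set of at most $h+1$ points, called \emph{thresholds}, such that $(u,v)$ contains a threshold whenever $u<v$ and $f(u)f(v)<0$.
\item[(b)] There is a set of readouts of positive probability, called \emph{regular}, for which $f$ is strictly increasing and vanishes at some $\theta\in(1/3,2/3)$.
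\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $h$ hidden pre-activations are affine in $p$, so $[0,1]$ splits into at most $h+1$ closed pieces on which $f$ is affine. Choose one zero of $f$ from each piece that has one. If $f(u)f(v)<0$, then some piece has a zero in $(u,v)$. The zeros in that piece form a convex set avoiding $u$ and $v$, so all of them lie in $(u,v)$.

(b) Require that all pre-activations be positive at $p=0$ and $p=1$, which makes $f$ affine, and that $f(1/3)<0<f(2/3)$. These conditions are open, so one example in the interior of the cube suffices. For small $\epsilon>0$, take $C_V$ to be $\epsilon$ times the identity, $b_V=0$, all rows of $W_1$ equal to $(0,\epsilon)$, and all entries of $b_1$ equal to $\epsilon^2$. Every pre-activation is then $\epsilon^2(1+p)$. Let $y_1$ be $\epsilon$ times the first hidden unit and let $y_0=3\epsilon^3/2$. Then $f(p)=\epsilon^3(p-1/2)$.
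\end{proof}

For $a,b,r,s\in\R^2$, write
\begin{equation}
\chi=a^\top s,\qquad
\delta=b^\top s,\qquad
\ell=a^\top r+2b^\top s,\qquad
\phi=b^\top r.
\label{eq:coeff}
\end{equation}

\begin{lemma}[Inner products]
\label{lem:products}
Let $a,b,r,s$ be independent and uniform on $[-B,B]^2$, and let $I,J$ be intervals. There are constants $c,\eta>0$, depending only on $B$, such that:
\begin{enumerate}
\item[(a)] $\Pr\bigl((\chi,\delta,\ell,\phi)\in E\bigr)\ge c\,\lambda_4(E)$ for every measurable $E\subseteq[-7\eta,7\eta]^4$;
\item[(b)] $\Pr(\delta+Y\in I)\le|I|/B^2$ for every measurable function $Y$ of $(a,b,r)$;
\item[(c)] $\Pr(\chi\in I,\ \ell\in J)\le|I||J|/B^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ have rows $a^\top$ and $b^\top$. With positive probability, $|\det G|\ge B^2/2$; fix such $a,b$. The map $(s,r)\mapsto(\chi,\delta,\ell,\phi)$ is linear and block triangular, with bounded entries and determinant $(\det G)^2\ge B^4/4$. By Cramer's rule, its inverse also has bounded entries. Hence $(\chi,\delta,\ell,\phi)$ is uniform on a parallelepiped of bounded volume that contains a fixed cube $[-7\eta,7\eta]^4$.

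(b) Consider the case $|b_2|\le|b_1|$. Given $b_1\ne0$, this case has probability $|b_1|/B$. Given all coordinates but $s_1$, the condition $\delta+Y\in I$ confines $s_1$ to an interval of length $|I|/|b_1|$. So this case contributes at most
\[
\frac{|b_1|}{B}\cdot\frac{|I|}{2B|b_1|}=\frac{|I|}{2B^2}.
\]
The case $|b_1|\le|b_2|$ is symmetric.

(c) Split into four cases according to which of $a_1,a_2,s_1,s_2$ is largest in absolute value. If it is $a_1$, then in particular $|a_2|,|s_2|\le|a_1|$. Given $a_1\ne0$, these two inequalities have probability $a_1^2/B^2$. Given also $a_2$ and $s_2$, the condition $\chi\in I$ confines $s_1$ to an interval of length $|I|/|a_1|$. Given all coordinates but $r_1$, the condition $\ell\in J$ confines $r_1$ to an interval of length $|J|/|a_1|$. So this case contributes at most
\[
\frac{a_1^2}{B^2}\cdot\frac{|I|}{2B|a_1|}\cdot\frac{|J|}{2B|a_1|}=\frac{|I||J|}{4B^4}.
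\]
If $s_1$ is largest, solve for $a_1$ and then $b_1$ instead. Their coefficients in $\chi$ and $\ell$ are $s_1$ and $2s_1$, so the same bound holds. The other two cases follow by exchanging the subscripts $1$ and $2$.
\end{proof}

\subsection{\FIRST}
\label{app:first}

The upper bound holds because a probability is at most $1$. For the lower bound, we show more generally that for all large $n$ and every $N\in[n]$, the model $\Apos(h)$ outputs $w_k$ for all $w$ and all $k\le N$ with probability $\Omega(N^{-3})$. \FIRST{} is the case $N=1$.

Expanding \eqref{eq:pos-score} gives
\begin{equation}
g_{k+\Delta}-g_k=\Delta(2\chi k^2+\ell k+\phi)+\Delta^2(\chi k+\delta).
\label{eq:gap}
\end{equation}
By Lemma~\ref{lem:products}(a), with probability $\Omega(N^{-3})$ we have
\[
|\chi|\le\eta/N^2,\qquad -7\eta\le\delta\le-6\eta,\qquad |\ell|\le\eta/N,\qquad |\phi|\le\eta.
\]
Then for $k\le N$ and integer $\Delta$, the gap \eqref{eq:gap} is at most $4\eta|\Delta|-5\eta\Delta^2\le-\eta|\Delta|$. Once $n^\eta\ge5$, it follows that
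\begin{equation}
\frac{1-\alpha_k}{\alpha_k}=\sum_{j\ne k}n^{g_j-g_k}\le2\sum_{d\ge1}n^{-\eta d}=\frac{2}{n^\eta-1}\le\frac12.
\label{eq:concentration}
\end{equation}
Thus $\alpha_k\ge2/3$ and $|p-w_k|\le1/3$, so every regular readout outputs $w_k$. The readout is independent of the attention parameters and is regular with positive probability, which proves the claim.\qed

\subsection{\INDEX}

\subsubsection{Lower bound}

Take $N=n$ in Appendix~\ref{app:first}.\qed

\subsubsection{Upper bound}

\begin{lemma}[Rank of the indexed position]
\label{lem:rank}
Suppose that the scores do not depend on $w$ and that the model solves \INDEX. Then for each index $k$, at most $h$ positions $j\ne k$ have $g_j\ge g_k$.
\end{lemma}

\begin{proof}
Suppose that $j_1,\ldots,j_{h+1}$ are distinct such positions, and let $P_i=\alpha_{j_1}+\cdots+\alpha_{j_i}$ for $0\le i\le h+1$. The word with $\texttt{1}$'s exactly at $j_1,\ldots,j_i$ has mass $P_i$ and label $0$. Setting $w_k=1$ gives mass $P_i+\alpha_k$ and label $1$. So each interval $(P_i,P_i+\alpha_k)$ contains a threshold. These $h+2$ intervals are disjoint because $P_{i+1}\ge P_i+\alpha_k$, contradicting Lemma~\ref{lem:thresholds}(a).
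\end{proof}

Let $m=\lfloor n/3\rfloor\ge h+2$, and consider an exact solution and an index $k\in\{m,2m\}$. For $1\le|\Delta|\le h+1$, we have $k+\Delta\in[n]$, and \eqref{eq:gap} can be rewritten as
\[
\frac{g_{k+\Delta}-g_k}{\Delta}
=\Bigl(k+\frac\Delta2\Bigr)(2\chi k+\ell)+\Bigl(b-\frac\Delta2a\Bigr)^{\!\top}r.
\]
By Lemma~\ref{lem:rank}, the left side is negative for some such $\Delta>0$ and positive for some such $\Delta<0$. On the right, $k+\Delta/2\ge m/2$, and the last term is at most $(h+3)B^2$ in absolute value. Hence, with $C=2(h+3)B^2$,
\[
|2\chi m+\ell|\le C/m
\qquad\text{and}\qquad
|4\chi m+\ell|\le C/m.
\]
Eliminating each variable in turn gives $|\chi|\le C/m^2$ and $|\ell|\le3C/m$. By Lemma~\ref{lem:products}(c), this has probability at most $48(h+3)^2/m^3=O(n^{-3})$.\qed

\subsection{\MAJORITY}

In $\Agen(h)$, the score of a $\texttt{1}$ minus the score of a $\texttt{0}$ is $X=b_Q^\top W_Ke_1-b_Q^\top W_Ke_0$, which has the same distribution as $\delta-\phi$. A word with $t$ ones has mass
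\begin{equation}
p_t=\frac{tn^X}{n-t+tn^X},
\qquad\text{and}\qquad 0=p_0<p_1<\cdots<p_n=1.
\label{eq:masses}
\end{equation}
Let $n=2m+1$ and $\tau=\log(1+1/m)=\Theta(1/n)$, and write $\logit p=\log\frac{p}{1-p}$. Then $\logit p_m=X\log n-\tau$ and $\logit p_{m+1}=X\log n+\tau$. So for $\theta\in(0,1)$,
\[
p_m<\theta<p_{m+1}
\quad\Longleftrightarrow\quad
X\in I_\theta:=\Bigl(\frac{\logit\theta-\tau}{\log n},\ \frac{\logit\theta+\tau}{\log n}\Bigr).
\]
The interval $I_\theta$ has length $2\tau/\log n=\Theta(1/(n\log n))$, whatever the value of $\theta$.

For the upper bound, fix any readout. Correctness requires $X\in I_\theta$ for one of its at most $h+1$ thresholds $\theta\in(0,1)$. By Lemma~\ref{lem:products}(b) with $Y=-\phi$, this has probability at most $2(h+1)\tau/(B^2\log n)$.

For the lower bound, fix a regular readout with zero $\theta$. By \eqref{eq:masses}, it solves \MAJORITY{} whenever $X\in I_\theta$. Since $\theta\in(1/3,2/3)$, we have $I_\theta\subseteq[-\eta,\eta]$ for all large $n$, uniformly in $\theta$. Applying Lemma~\ref{lem:products}(a) to the set where $|\chi|,|\ell|,|\phi|\le\eta$ and $\delta-\phi\in I_\theta$ gives $\Pr(X\in I_\theta)\ge c(2\eta)^3|I_\theta|$.

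Averaging over the readout proves both bounds.\qed

\subsection{\PARITY}

In an exact solution, each of the $n$ disjoint intervals $(p_t,p_{t+1})$ from \eqref{eq:masses} contains a threshold. By Lemma~\ref{lem:thresholds}(a), $n\le h+1$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of the Bound for the Normalized Model}
\label{app:norm}

Let $\gamma_k=(b+F(ak))^\top s$, which is bounded and does not depend on $r$. Expanding \eqref{eq:norm-score} gives
\begin{equation}
g_{k+\Delta}-g_k=\Delta\bigl(k(a^\top r+2\gamma_k)+\phi\bigr)+\Delta^2\gamma_k.
\label{eq:norm-gap}
\end{equation}

\subsection{Lower bound}

Fix $a,b$ with $|\det G|\ge B^2/2$, as in the proof of Lemma~\ref{lem:products}(a). Then $\|a\|_2\ge B/3$, so
\[
\gamma_k=\delta+\chi\bigl(\|a\|_2^2+k^{-2}\bigr)^{-1/2}=\delta+\chi/\|a\|_2+O(|\chi|/k^2).
\]
Put
\begin{equation}
\widehat\ell=\ell+2\chi/\|a\|_2.
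\label{eq:norm-hat}
\end{equation}
For some constant $C\ge1$, the gap \eqref{eq:norm-gap} is then at most $|\Delta|(n|\widehat\ell|+|\phi|)+\Delta^2(\delta+C|\chi|)$.

Replacing $\ell$ by $\widehat\ell$ is a row operation with a bounded multiplier, so the proof of Lemma~\ref{lem:products}(a) applies to $(\chi,\delta,\widehat\ell,\phi)$, with new constants $c$ and $\eta$. Thus, with probability $\Omega(1/n)$, we have $|\chi|\le\eta/C$, $-7\eta\le\delta\le-6\eta$, $|\widehat\ell|\le\eta/n$, and $|\phi|\le\eta$. On this event the gap is at most $-\eta|\Delta|$. So \eqref{eq:concentration} holds for all $k$ once $n$ is large, and every regular readout solves \INDEX.\qed

\subsection{Upper bound}

Take $k=\lfloor n/2\rfloor\ge h+2$. By Lemma~\ref{lem:rank}, in an exact solution the gap \eqref{eq:norm-gap} is negative for some $\Delta\in[1,h+1]$ and for some $\Delta\in[-h-1,-1]$. Dividing by $\Delta$ and using that $\phi$ and $\gamma_k$ are bounded gives $|a^\top r+2\gamma_k|=O(1/n)$. By Lemma~\ref{lem:products}(b), with the pairs $(a,r)$ and $(b,s)$ exchanged, this has probability $O(1/n)$.\qed

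\end{document}
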